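# A short proof of sharp inverse stability at piecewise log-affine laws

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix a log-concave, piecewise log-affine density on the line with mean zero, variance one, $p$ pieces and $e$ finite ends. Consider log-concave competitors with the same mean and variance. Schubr found the sharp orders of their total variation and Wasserstein distances from the reference, in terms of a small discrepancy in the moments through order $2p+e$, or in suitable bounded measurements taken after known additive noise. We give a shorter, self-contained proof of the full theorem. One quantile inequality, valid for every pair of log-concave densities on the line, gives the higher Wasserstein bounds at both finite and infinite ends. For each discrepancy and each small radius, one competitor attains all the orders at once.

**Contents**

1 Introduction
2 Inverse stability from one quantile inequality
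 2.1 Statement of the result
 2.2 Measurements and a one-sided comparison
 2.3 Total variation and $W_1$
 2.4 A quantile inequality for both kinds of ends
 2.5 Sharpness

## 1 Introduction

Finitely many moments identify a piecewise log-affine law within the log-concave class. Theorem 2.1 of Schubr [1] gives the sharp quantitative form of this fact, and the later testing results of that paper build on it. We reprove that theorem, including all its sharpness assertions, without using any result of [1]. The later results are not treated here. Section 2.1 states the theorem and compares the two proofs. Sections 2.2–2.4 prove the upper bounds, and Section 2.5 constructs the extremal competitor.

## 2 Inverse stability from one quantile inequality

A competitor with small discrepancy can exceed the reference only slightly on the reference support. This controls total variation and $W_1$. These two distances in turn control the quantile coupling outside a small tail, and concavity of the log distribution functions controls it inside the tail. For the lower bounds we truncate and smooth the reference, and then restore its moments.

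### 2.1 Statement of the result

Call a probability density on $\mathbb R$ *standardized* if it has mean zero and variance one. Fix a standardized log-concave density $g$ whose support has interior $I=(A,B)$. Assume that $\log g$ is piecewise affine on $I$, with maximal open pieces $I_1<\dots<I_p$. Let $e$ be the number of finite values among $A,B$, and put $s=2p+e$. Integrability forces $s\ge3$.

Fix a probability law $\eta$ and write $Kf=f*\eta$. Given functions $\varphi_0,\dots,\varphi_s$, set
$$
D(f,g)=\max_{0\le j\le s}\Big|\int\varphi_j\,d(Kf-Kg)\Big|,\qquad
M(f,g)=\max_{0\le j\le s}\Big|\int x^j(f-g)\,dx\Big|.
$$
By *the discrepancy* we mean a fixed choice among $M(f,g)$, $D(f,g)$ and, if $\eta$ has a finite first moment, $W_1(Kf,Kg)$. Put $k=s$ for the first choice and $k=2$ for the other two. We write $\mathrm{TV}(f,g)=\frac12\int|f-g|$ and $L=\log(1/\delta)$.

**Theorem 2.1** (Schubr [1]). *There are bounded Lipschitz functions $\varphi_0,\dots,\varphi_s$, depending only on $\eta$ and $s$, such that the following holds for each choice of discrepancy and all sufficiently small $\delta>0$.*

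*(a) Every standardized log-concave $f$ with discrepancy at most $\delta$ satisfies*
$$
W_1(f,g)\le C\delta,\qquad
\mathrm{TV}(f,g)\le\begin{cases}C\delta,&e=0,\\ C\sqrt\delta,&e\ge1,\end{cases}
$$
*and, for every $r>1$,*
$$
W_r(f,g)^r\le\begin{cases}C_r\,\delta^{(r+1)/2},&e=2,\\ C_r\,\delta/L^k,&e\le1.\end{cases}
$$
*In particular, the discrepancy vanishes only for $f=g$.*

*(b) There is a standardized log-concave $f$ with discrepancy at most $\delta$ for which all these inequalities hold in reverse, with positive constants $c,c_r$ in place of $C,C_r$. For the discrepancy $M$, this $f$ has the same moments as $g$ through order $s-1$.*

*The constants and the threshold for $\delta$ depend only on $g$ and $\eta$, except that $C_r,c_r$ also depend on $r$.*

Part (b) is slightly stronger than the formulation in [1], since a single $f$ serves for all the distances.

Several ideas below come from [1]: band-limited measurements, the sign polynomial followed by a three-point secant bound, the quadratic weight, the root count for the moment map, and the use of smoothing and truncation for lower bounds. Matching sign changes by a polynomial is classical, and Eskenazis, Nayar and Tkocz [2] use it for the symmetric log-concave moment problem. Meckes and Meckes [3] compare Wasserstein distances of different orders for isotropic log-concave laws by separating small and large displacements. Lemma 2.3 makes a related split, but their comparison does not give the orders above. The use of Brouwer's theorem for a map differentiable at one point is also standard; see Halkin [4].

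The main simplifications are the following.

- For $W_r$, the proof in [1] derives pointwise distribution function bounds near finite endpoints, clips the competitor, and brackets quantiles in six ranges. Lemma 2.3 replaces all of this.
- The weighted tail estimate in [1] has separate proofs for the whole line, for a half-line with $M$, and for a half-line with $D$. Here one inequality covers the three cases.
- Sharpness in [1] uses four families of alternatives, each with its own moment correction. Here there is one construction and one correction.

We use three standard results.

1. Convolutions and distribution functions of integrable log-concave functions on $\mathbb R$ are log-concave [5].
2. If $f,g$ have distribution functions $F,G$ and finite $r$th moments, then $W_r(f,g)^r=\int_0^1|F^{-1}-G^{-1}|^r$. Also $W_1(f,g)=\int|F-G|=\sup\int\psi(f-g)$, with the supremum over one-Lipschitz $\psi$ [6, Chapters 1–2].
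3. A continuous map of a closed cube into itself has a fixed point (Brouwer).

### 2.2 Measurements and a one-sided comparison

Choose $\epsilon>0$ so that $\hat\eta(\xi)=\int\exp(i\xi y)\,d\eta(y)$ does not vanish for $|\xi|\le2s\epsilon$, and put
$$
\rho(x)=\big(\sin(\epsilon x)/x\big)^{2s}.
$$
The Fourier transform of $\rho$ is a multiple of the $2s$-fold convolution of $\mathbf 1_{[-\epsilon,\epsilon]}$. For $j\le s$ the function $x^j\rho$ is integrable, so $x^j\rho(x)=\int a_j(\xi)\exp(i\xi x)\,d\xi$ with $a_j$ continuous and supported in $[-2s\epsilon,2s\epsilon]$. Define
$$
\varphi_j(y)=\operatorname{Re}\int_{-2s\epsilon}^{2s\epsilon}\frac{a_j(\xi)}{\hat\eta(\xi)}\exp(i\xi y)\,d\xi .
$$
These functions are bounded and Lipschitz, and by Fubini's theorem
$$
\int\varphi_j(x+y)\,d\eta(y)=x^j\rho(x).\tag{1}
$$
From now on we use only these properties and the fact that $\rho>0$ almost everywhere. The proof therefore also covers the tests chosen in [1].

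By (1), each $x^j\rho$ is Lipschitz. Hence
$$
D(f,g)\le CW_1(f,g),\qquad D(f,g)\le CW_1(Kf,Kg)\le CW_1(f,g),\tag{2}
$$
where the second chain applies when $\eta$ has a finite first moment. Multiplying $\delta$ by a constant does not change the orders in the theorem, so it suffices to prove (a) for $D$ and $M$.

Until Section 2.5, let $f$ be as in (a) and put $h=f-g$. For the discrepancy $M$, replace $\rho$ by $1$. In both cases $|\int x^j\rho h|\le\delta$ for $j\le s$.

**Lemma 2.2.** *We have $h(x)\le C\delta\exp(-c|x|)$ almost everywhere on $I$.*

*Proof.* The function $w=\log(f/g)$ is concave on each $I_i$, so $\{h>0\}\cap I_i$ is an interval. Let $\Omega$ be the union of these intervals and the $e$ half-lines forming $\mathbb R\setminus I$. These disjoint intervals have at most $s$ finite endpoints $z$, counted with repetition. With the right sign, $P=\pm\prod_z(x-z)$ is nonnegative on $\Omega$ and nonpositive elsewhere. Thus $Ph=|P||h|$ almost everywhere.

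Let $\|P\|$ be the sum of the absolute values of the coefficients of $P$. For a fixed compact interval $J$ of positive length, $\int_J\rho|P|$ is another norm on polynomials of degree at most $s$. By equivalence of norms,
$$
\inf_J|h|\int_J\rho|P|\le\int\rho Ph\le\delta\|P\|\le C_J\delta\int_J\rho|P|.
$$
Therefore $\inf_J|h|\le C_J\delta$.

Apply this to three fixed disjoint compact intervals in $I_i$. Since $g$ is bounded below on them, they contain points $x_1<x_2<x_3$ at which $|w|\le C\delta$. By concavity on $I_i$, the function $w$ lies below its secant line through $x_1,x_2$ for $x\ge x_2$, and below its secant line through $x_2,x_3$ for $x\le x_2$. Hence $w(x)\le C\delta(1+|x|)$ on $I_i$, and
$$
h(x)\le C\delta(1+|x|)\exp\big(C\delta(1+|x|)\big)\,g(x).
$$
The claim follows for small $\delta$, because $g$ decays exponentially. □

### 2.3 Total variation and $W_1$

Let $Q$ be a fixed polynomial of degree at most $k$ that is nonnegative on $I$. Then $|\int Qh|\le C_Q\delta$. This follows from the definition for $M$, and for $D$ the integral vanishes by standardization. Since $|h|=2h_+-h$, and $h=f$ outside $I$, Lemma 2.2 gives
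$$
\int_IQ|h|-\int_{\mathbb R\setminus I}Qf=2\int_IQh_+-\int Qh\le C_Q\delta.\tag{3}
$$

Let $q$ be $1+x^2$, $x-A$, $B-x$ or $(x-A)(B-x)$, according as the set $E$ of finite endpoints is $\emptyset$, $\{A\}$, $\{B\}$ or $\{A,B\}$. Then $q\ge0$ on $I$ and $q\le0$ elsewhere, so (3) reads
$$
\int|q||h|\le C\delta.\tag{4}
$$
If $e\ge1$, we also have $|q|\ge c\operatorname{dist}(\cdot,E)$.

Given a one-Lipschitz $\psi$, choose a one-Lipschitz affine function $\ell$ that agrees with $\psi$ on $E$, or at $0$ if $E$ is empty. Then $|\psi-\ell|\le C|q|$ and $\int\ell h=0$. So (4) gives $W_1(f,g)\le C\delta$.

If $e=0$, then (4) gives $\mathrm{TV}(f,g)\le C\delta$ directly. If $e\ge1$, use $h_-\le g$ within distance $\sqrt\delta$ of $E$, and (4) elsewhere:
$$
\mathrm{TV}(f,g)=\int h_-\le4\sqrt\delta\,\sup g+C\delta/\sqrt\delta\le C\sqrt\delta .
$$

### 2.4 A quantile inequality for both kinds of ends

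**Lemma 2.3.** *Let $f,g$ be any log-concave probability densities on $\mathbb R$, with distribution functions $F,G$, and put $\Delta=F^{-1}-G^{-1}$. Suppose $\mathrm{TV}(f,g)\le\tau$ and $0<2\tau\le v\le1/8$. Set*
$$
J=[G^{-1}(v/2),G^{-1}(3/4)],\qquad\gamma=\min_Jg,\qquad\kappa=\sup_{x\le G^{-1}(2v)}|F(x)-G(x)|.
$$
*Then for $r>1$, with $C_r$ depending only on $r$,*
$$
\int_0^{1/2}|\Delta|^r\le(\tau/\gamma)^{r-1}W_1(f,g)+C_r(v/\gamma)^r\kappa .
$$

*Proof.* We have $|F-G|\le\tau\le v/2$ everywhere. For $v\le u\le1/2$ this gives $|G(F^{-1}(u))-u|\le\tau$. Hence both $u$-quantiles lie in $J$, and $|\Delta(u)|\le\tau/\gamma$. Since $\int_0^1|\Delta|=W_1(f,g)$, this range contributes at most the first term.

Now let $a=G^{-1}(2v)$ and $b=G^{-1}(6v)$, so that $b-a\le4v/\gamma$. We have $3v/2\le F(a)\le5v/2$ and $F(b)\ge11v/2$. Thus both $F$ and $G$ at least double between $a$ and $b$. Their logarithms are concave, so for $H\in\{F,G\}$,
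$$
y-x\le(b-a)\log_2\frac{H(y)}{H(x)}\qquad(x\le y\le a,\ H(x)>0).
$$
For $u<v$, let $x\le y$ be the two $u$-quantiles, and let $H$ be the distribution function whose quantile is $x$. Then $y\le a$, $H(x)=u$ and $H(y)\le u+\kappa$. Therefore
$$
|\Delta(u)|\le(4v/\gamma)\log_2(1+\kappa/u).
$$
Finally, $\int_0^\infty\log_2^r(1+\kappa/u)\,du=\kappa\int_0^\infty\log_2^r(1+1/u)\,du$, and the last integral is finite because $r>1$. □

We apply the lemma with $\tau=C\sqrt\delta$ and $W_1(f,g)\le C\delta$, which hold for every $e$. These bounds and (3) keep their form under $x\mapsto-x$. Each estimate for the left end therefore has a counterpart for the right end, with $\int_{1/2}^1$ in place of $\int_0^{1/2}$.

#### 2.4.1 A finite end

If $A$ is finite, take $v=2\tau$. Then $\gamma\ge c$ and $\kappa\le\tau$, so
$$
\int_0^{1/2}|\Delta|^r\le C_r(\tau^{r-1}\delta+\tau^{r+1})\le C_r\delta^{(r+1)/2}.\tag{5}
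$$

#### 2.4.2 An infinite end

If $A=-\infty$, take $v=\delta^{1/4}$. On $I_1$ both $g$ and $G$ are multiples of the same exponential, so $\gamma\ge cv$ and $G^{-1}(2v)\le-cL$.

To bound $\kappa$ we use (3). If $B=\infty$, then $k$ is even and we take $Q=x^k$. Otherwise take $Q=(B-x)^k$. In that case $G^{-1}\le B$ and $F(B)>1/2$, so the right-end version of (5), with $r=k$, bounds the exterior term:
$$
\int_B^\infty(x-B)^kf=\int_{1/2}^1(F^{-1}-B)_+^k\le\int_{1/2}^1|\Delta|^k\le C\delta.
$$
Thus $\int_IQ|h|\le C\delta$. Since $Q\ge cL^k$ to the left of $G^{-1}(2v)$, we obtain $\kappa\le C\delta/L^k$. The lemma now gives
$$
\int_0^{1/2}|\Delta|^r\le C_r\big(\delta^{1+(r-1)/4}+\delta/L^k\big)\le C_r\delta/L^k.\tag{6}
$$

Add the contributions of the two ends. As $\delta^{(r+1)/2}\le C_r\delta/L^k$, estimates (5) and (6) give the bounds on $W_r$. If the discrepancy is zero, letting $\delta\to0$ gives $f=g$. This proves (a).

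### 2.5 Sharpness

It suffices to prove (b) with discrepancy at most $C\delta$, since we may then replace $\delta$ by $\delta/C$. Put $n=\min(k,s-1)\ge2$, and let $m(f)\in\mathbb R^{n+1}$ list the moments of $f$ of orders $0,\dots,n$. Vectors carry the maximum norm.

#### 2.5.1 Moving the pieces and the endpoints

Let $\ell_i$ be the affine function equal to $\log g$ on $I_i$. Define
$$
g_\theta(x)=\exp\Big(\min_i\{\ell_i(x)+\alpha_i+\beta_ix\}\Big)\,\mathbf 1_{(A+\theta_A,\,B+\theta_B)}(x).
$$
Here $\theta\in\mathbb R^s$ consists of the $\alpha_i,\beta_i$ and the shifts of the finite endpoints. Terms for infinite endpoints are omitted throughout. Each $g_\theta$ is log-concave, and $g_0=g$.

The exponent moves by at most $|\theta|(1+|x|)$. So for small $\theta$ we have $|g_\theta-g|\le C|\theta|\exp(-c|x|)$ on the common support. The rest of the two supports has length at most $2|\theta|$, and both functions are bounded there. Hence
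$$
\int(1+|x|)^s|g_\theta-g|\le C|\theta|.\tag{7}
$$
At each fixed $x\in I_i$, the minimum is attained at $i$ for all small $\theta$. Dominated convergence therefore gives, for any polynomial $P$,
$$
\int P(g_\theta-g)=\sum_i\int_{I_i}(\alpha_i+\beta_ix)Pg+\theta_BP(B)g(B-)-\theta_AP(A)g(A+)+o(|\theta|).
$$

Suppose the linear term vanishes identically for some $P\ne0$. Then $P$ vanishes at each finite endpoint. It also has two distinct roots in each $I_i$, since otherwise some nonzero affine function would have the sign of $P$ almost everywhere on $I_i$. Thus $\deg P\ge2p+e>n$. It follows that the derivative of $\theta\mapsto m(g_\theta)$ at zero is onto. If $N$ is a linear right inverse of this derivative, then
$$
m(g_{Ny})=m(g)+y+o(|y|).\tag{8}
$$

#### 2.5.2 One alternative for all distances

Put $t=\sqrt\delta$. If $e=2$, let $R=\infty$. Otherwise define $R$ by
$$
\int_{|x|>R}g=\delta/L^k,
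$$
so that $cL\le R\le CL$. Let $U$ be uniform on $[-1,1]$, and let $\nu_t$ be the density of $tU$. Consider the log-concave functions
$$
\tilde g_\theta=g_\theta\mathbf 1_{[-R,R]},\qquad f_\theta=\tilde g_\theta*\nu_t\qquad(|\theta|\le t).
$$

**Restoring the moments.** If $e\le1$, then $g_\theta\le g\exp(t(1+|x|))$ on $\{|x|>R\}$, and $tR\le1$. Integrating the exponential tails of $g$ gives
$$
\int(1+|x|)^k|\tilde g_\theta-g_\theta|\le CR^k\delta/L^k\le C\delta.\tag{9}
$$
If $e=2$, the left side is zero. Since $\mathbb EU=0$, the binomial formula shows that convolution with $\nu_t$ changes each moment of order at most $k$ by $O(t^2)$. Thus, for a fixed constant $C_0$,
$$
\Big|\int x^j(f_\theta-g_\theta)\Big|\le C_0\delta\qquad(j\le k,\ |\theta|\le t).\tag{10}
$$

On the cube $|y|\le2C_0\delta$ we have $|Ny|\le t$ for small $\delta$. The map
$$
y\longmapsto y+m(g)-m(f_{Ny})
$$
is continuous there by dominated convergence. By (8) and (10), its values have norm at most $C_0\delta+o(\delta)$. So it maps the cube into itself and has a fixed point $y$. Put $\theta=Ny$ and $f=f_\theta$. Then $|\theta|\le C\delta$ and $m(f)=m(g)$. In particular $f$ is a standardized probability density, and $\tilde g_\theta$ has mass one.

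**The discrepancy.** For $M$ we have $k=s$ and $n=s-1$. So the moments agree through order $s-1$, and (7) and (10) give $M(f,g)\le C\delta$.

For either value of $k$, convolution contracts $W_1$, so
$$
W_1(f,g)\le W_1(\tilde g_\theta,g)+W_1(g*\nu_t,g).
$$
The first term is at most $\int|x||\tilde g_\theta-g|\le C\delta$, by (7) and (9). For the second, use the identity
$$
G(x+a)+G(x-a)-2G(x)=\int_0^a\big(g(x+b)-g(x-b)\big)\,db
$$
and average over $a\in[0,t]$. The unimodal function $g$ has variation $2\sup g$, so
$$
W_1(g*\nu_t,g)=\|G*\nu_t-G\|_1\le\frac12\int_0^t\|g(\cdot+b)-g(\cdot-b)\|_1\,db\le t^2\sup g.
$$
Hence $W_1(f,g)\le C\delta$, and (2) bounds the other two discrepancies.

**The distances.** Suppose $g$ has a finite endpoint, say $B$. Since $|\theta|\le Ct^2$, we have $\tilde g_\theta\ge c$ on $[B-t/2,B-t/4]$. The event $U\ge3/4$ has probability $1/8$, so $f$ has mass at least $ct$ beyond $B+t/4$. Therefore
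$$
\mathrm{TV}(f,g)\ge c\sqrt\delta,\qquad W_r(f,g)^r\ge c_r\delta^{(r+1)/2}\quad(r\ge1).
$$

Suppose $g$ has an infinite end. Then $f$ vanishes on $\{|x|>R+1\}$, while $g$ has mass at least $c\delta/L^k$ on $\{|x|>R+2\}$. Therefore
$$
W_r(f,g)^r\ge c\delta/L^k.
$$

Only total variation and $W_1$ for $e=0$ remain. In this case $p\ge2$, so $g$ has a knot $z$, at which
$$
g(z+x)=g(z)+ax-b|x|+O(x^2)\qquad\text{with }b>0.
$$
Near $z$ we have $\tilde g_\theta=g+O(t^2)$. Also $\mathbb E|x-tU|\ge t/2$ for every $x$. So for $|x|\le t/4$,
$$
g(z+x)-f(z+x)=b\big(\mathbb E|x-tU|-|x|\big)+O(t^2)\ge bt/4-Ct^2.
$$
Integration gives $\mathrm{TV}(f,g)\ge c\delta$. Finally, $D(f,g)$ is small, so part (a) for $D$ and (2) give
$$
c\delta\le\mathrm{TV}(f,g)\le CD(f,g)\le CW_1(f,g).
$$
This proves (b) and completes the proof of Theorem 2.1. □

## References

[1] S. Schubr, *Testing and inverse stability at piecewise log-affine and uniform laws under Gaussian noise*, Luminary Oddities, November 2026.

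[2] A. Eskenazis, P. Nayar and T. Tkocz, *Sharp comparison of moments and the log-concave moment problem*, Adv. Math. 334 (2018), 389–416. arXiv:1801.07597.

[3] E. S. Meckes and M. W. Meckes, *On the equivalence of modes of convergence for log-concave measures*, in Geometric Aspects of Functional Analysis, Lecture Notes in Math. 2116, Springer (2014), 385–394. arXiv:1312.3094.

[4] H. Halkin, *Implicit functions and optimization problems without continuous differentiability of the data*, SIAM J. Control 12 (1974), 229–236.

[5] A. Prékopa, *On logarithmic concave measures and functions*, Acta Sci. Math. (Szeged) 34 (1973), 335–343.

[6] C. Villani, *Topics in Optimal Transportation*, Graduate Studies in Mathematics 58, American Mathematical Society (2003).
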